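# Shrinking without getting stuck: the optimization landscape of the RYU ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RYU ball of Tran, Elvira, Dang and Herzet encloses the dual solution of $\min_x f(Ax)+g(x)$ and can be built from any feasible primal-dual pair. We ask whether this pair can be tuned by local search on the radius. We show that a single inequality on the loss $f$ is necessary and sufficient for the radius to have no spurious strict local minimum, whatever $A$ and $g$. The inequality holds for all separable and all radial losses. It holds for all losses of condition number $\kappa$ exactly when $\kappa\le\kappa^\star\approx18.856$. For Huber-type losses built on a polyhedron, it holds exactly when no dihedral angle is obtuse. For the logistic and multinomial losses, the squared radius is even jointly convex. Finally, one proximal step yields a safe ball whose squared radius is convex for every loss and never exceeds that of the RYU ball.

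## 1. Introduction

### 1.1. Context and state of the art

Let $f$ be a convex loss with $\alpha^{-1}$-Lipschitz gradient, $g$ a closed proper convex function and $A\in\mathbb R^{m\times n}$. We study the pair of problems

$$\min_{x\in\mathbb R^n}\ P(x)\triangleq f(Ax)+g(x),\qquad \max_{u\in\mathbb R^m}\ D(u)\triangleq -f^*(-u)-g^*(A^\top u).$$

A ball is *safe* if it contains the dual solution $u^\star$. Safe screening [5] uses such balls to discard variables, and the radius governs how early the active set is identified [13]. With $\mathrm{GAP}(x,u)\triangleq P(x)-D(u)$, the GAP ball [14] has center $u$ and squared radius $2\,\mathrm{GAP}(x,u)/\alpha$. Tran, Elvira, Dang and Herzet [17] proved the safeness of the smaller *RYU ball*, with center and squared radius

$$c(x,u)\triangleq\frac{u-\nabla f(Ax)}2,\qquad r^2(x,u)\triangleq\frac{\mathrm{GAP}(x,u)}\alpha-\frac{\|u+\nabla f(Ax)\|^2}4. \tag{1.1}$$

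They also showed that ten earlier safe balls are instances or supersets of it. A ball of the same algebraic form, built from a strongly convex minorant, appears in the work of Johnson and Guestrin [9].

After this unification, what remains to be chosen is the pair $(x,u)$. For the GAP ball, tuning the pair is a convex problem, and reducing the gap is the aim of techniques such as dual extrapolation [12]. For the RYU ball, the only result we know concerns least squares: the dynamic EDPP ball [19] is obtained by minimizing $t\mapsto r(tx,u)$ over $t\geq0$, as shown in [17]. There, $r^2$ is a convex quadratic function of $t$. For other losses, the term subtracted in (1.1) can destroy convexity. This leads to our question:

> *For which losses can the RYU ball be shrunk by local search without getting stuck?*

Similar questions have been studied for other merit functions. Fukushima [6] showed that stationary points of the regularized gap function solve the underlying variational inequality when the Jacobian is positive definite. The forward-backward envelope also subtracts a squared gradient. Its stationary points are always solutions for convex, twice differentiable losses [15], and it is convex for quadratic ones [7]. These results do not cover (1.1), for which the answer turns out to depend on the geometry of the loss.

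### 1.2. Contributions

Call *trap* a strict local minimizer of $r$ at which $r>0$. Our first contribution, Theorem 4.1, characterizes the losses for which no choice of $A$ and $g$ produces a trap.

Our second contribution is to decide this criterion for the main families of losses, see Table 1. The convexity results extend the principle behind dynamic EDPP from least squares to logistic, multinomial and Huber regression, and from a ray to any convex set of pairs.

| Loss | Landscape | Result |
|---|---|---|
| separable or radial | every local minimum is global | Prop. 4.3 |
| condition number $\kappa<\kappa^\star$ | every local minimum is global | Thm. 4.5 |
| condition number $\kappa>\kappa^\star$ | some losses have traps | Thm. 4.5 |
| logistic, multinomial | $r^2$ is convex | Thm. 4.6 |
| least squares, Huber, squared hinge, sparsemax | $r^2$ is convex | Thm. 4.7 |
| Huber-type, polyhedron with an obtuse angle | traps for some $A,g$ | Thm. 4.7 |
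| Huber-type, smooth body other than a ball | traps for some $A,g$ | Thm. 4.7 |

*Table 1. Behavior of the RYU radius as a function of $(x,u)$.*

Our third contribution, Theorem 4.8, covers all the remaining losses. It gives a safe ball whose squared radius is always convex and lies between $\frac34r^2$ and $r^2$.

### 1.3. Paper organization

Sections 2 and 3 fix the notation and hypotheses. Section 4 states the results. Appendix A collects standard tools, and Appendices B to D contain the proofs.

## 2. Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $t_+=\max(t,0)$. The conjugate and subdifferential of a convex function $h$ are $h^*$ and $\partial h$. The projection onto a closed convex set $C$ is $\Pi_C$.

The generalized Hessian $\partial^2f(z)$ is the convex hull of all limits of $\nabla^2f(z_k)$, where $z_k\to z$ through points at which $\nabla f$ is differentiable. It reduces to $\{\nabla^2f(z)\}$ when $f$ is $C^2$.

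A *block sum* is a function $\sum_k f_k(z^{(k)})$, where the $z^{(k)}$ are disjoint groups of coordinates. A function is *separable* if it is a block sum of functions of one variable, and *radial* if it depends only on $\|z\|$.

## 3. Optimization framework

We work under three hypotheses:

- **(H1)** $f$ and $g$ are closed, proper and convex.
- **(H2)** $f$ is differentiable on $\mathbb R^m$ and $\nabla f$ is $\alpha^{-1}$-Lipschitz.
- **(H3)** The set of minimizers of $P$ is nonempty and bounded.

This is the setting of [17], with boundedness added. (H3) holds, for instance, when $f$ is bounded below and $g$ is a norm.

A pair is *feasible* if its gap is finite and *optimal* if its gap is zero. We set $r=+\infty$ on infeasible pairs, and local minimizers are understood to be feasible.

We use three facts from [17]. Optimal pairs exist. The functions $f^*$ and $-D$ are $\alpha$-strongly convex. Finally, $\|u+\nabla f(Ax)\|^2\le2\,\mathrm{GAP}(x,u)/\alpha$, so that

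$$\tfrac12\,\mathrm{GAP}\le\alpha r^2\le\mathrm{GAP}. \tag{3.1}$$

The global minimizers of $r$ are therefore the optimal pairs.

We will also use the decomposition

$$\alpha r^2(x,u)=g(x)+g^*(A^\top u)+\phi(Ax,-u),\qquad \phi(z,q)\triangleq f(z)+f^*(q)-\tfrac\alpha4\|\nabla f(z)-q\|^2. \tag{3.2}$$

If $\phi$ is convex, then $r^2$ is convex for all $A$ and $g$.

For a nonempty closed convex set $C$, the associated *Huber-type loss* is

$$h_C(z)\triangleq\max_{p\in C}\ \langle p,z\rangle-\tfrac12\|p\|^2 .$$

Its gradient is $\Pi_C$, and we always take $\alpha=1$ for it. Its conjugate equals $\frac12\|\cdot\|^2$ on $C$ and $+\infty$ elsewhere.

## 4. The landscape of the RYU radius

For $z,z'\in\mathbb R^m$ and $H\in\partial^2f(z)$, put $d=\nabla f(z)-\nabla f(z')$ and

$$\Gamma(z,z',H)\triangleq\big\langle(2I-\alpha H)\,d,\ 2(z-z')-\alpha d\big\rangle .$$

We call $f$ *benign* if $\Gamma\ge0$ for all such $z,z',H$. We call it *strictly benign* if $\Gamma>0$ whenever $d\neq0$. Our main result is the following.

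**Theorem 4.1 (Criterion).** *Let $f$ be convex and satisfy (H2). The following are equivalent, where $A$ and $g$ range over all choices satisfying (H1) and (H3):*

*i) $f$ is benign;*

*ii) for all $A$ and $g$, every sublevel set of $r$ is connected;*

*iii) for all $A$ and $g$, the radius $r$ has no trap.*

*If $f$ is strictly benign, then every local minimizer of $r$, strict or not, is an optimal pair.*

The proof is in Appendix B. Traps already occur with two observations and one feature.

**Example 4.2.** Let $C=\{p\in\mathbb R^2:p_2\le5,\ p_1+p_2\le0\}$ and $y=(6,-6)$. Take $f=h_C(\cdot-y)$, $A=(5,4)^\top$ and $g=2|\cdot|$. For $|x|\le\frac15$ we have $\nabla f(Ax)=(5x-6,5)$. A feasible point $u=(2,-2)+\delta$ satisfies $\delta_1+\delta_2\ge0$ and $5\delta_1+4\delta_2\le0$, and expanding (1.1) gives

$$r^2(x,u)=\tfrac{37}4+2|x|+\tfrac14(5x-\delta_1)^2+\tfrac14\delta_2^2+\tfrac{41}2(\delta_1+\delta_2)-\tfrac92(5\delta_1+4\delta_2).$$

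Hence $(0,(2,-2))$ is a trap.

Benignity, strict benignity and convexity of $\phi$ are all preserved when the argument of $f$ is translated or an affine function is added. They are also preserved by block sums with a common $\alpha$, because $\Gamma$ and $\phi$ are additive over blocks. The results below thus apply to sums over samples with arbitrary responses or labels.

### 4.1. Separable and radial losses

**Proposition 4.3.** *Every separable or radial convex loss satisfying (H2) is strictly benign.*

This covers all losses with a scalar response, as well as multi-task losses that depend on the Euclidean norm of each residual. It is not a consequence of convexity of $r^2$, and it needs both members of the pair to move.

**Proposition 4.4 (Freezing the dual point).**

*i) For the separable loss built from translates of $\ell(t)=\frac12(|t|-1)_+^2$, it is NP-hard to decide, given $u$ and a threshold, whether some $x$ brings $r^2(x,u)$ down to that threshold.*

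*ii) For any separable loss, if $x$ is a local minimizer of $r(\cdot,u)$, then some $u'$ satisfies $r^2(x,u')\le\frac12r^2(x,u)$.*

The function $\ell$ is the squared loss of support vector regression. Since $r^2(x,\cdot)$ is always convex, item ii) says that a local primal minimization followed by a convex dual minimization at least halves $r^2$. Both propositions are proved in Appendices C.1 and C.2.

### 4.2. Well-conditioned losses

We say that $f$ has *condition number $\kappa$* if it is $(\alpha\kappa)^{-1}$-strongly convex. Let $\kappa^\star\approx18.856$ be the unique root larger than $1$ of

$$\kappa^4-20\kappa^3+22\kappa^2-8\kappa+1 .$$

**Theorem 4.5 (Sharp threshold).** *A loss with condition number $\kappa$ is strictly benign if $\kappa<\kappa^\star$, and benign if $\kappa=\kappa^\star$. For every $\kappa>\kappa^\star$, there are a $C^\infty$ loss on $\mathbb R^2$ with condition number $\kappa$ and a matrix $A\in\mathbb R^{2\times1}$ such that $r$ has a trap for $g=|\cdot|$.*

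The proof, in Appendix C.3, reduces the criterion to the positivity of a symmetrized product of two positive definite matrices. That matrix question goes back to Strang [16].

### 4.3. Logistic losses

**Theorem 4.6.** *The function $\phi$ is convex for $f(z)=\log\sum_{i=1}^Ke^{z_i}$, for every $K\geq2$ and $0<\alpha\le2$. It is also convex for $f(t)=\log(1+e^t)$ and $0<\alpha\le4$. Hence $r^2$ is jointly convex in $(x,u)$ for multinomial and binary logistic regression, with any regularizer.*

These ranges contain every $\alpha$ allowed by (H2). The proof is in Appendix C.4.

As an application, suppose that a solver has stored points $x_i$ and $u_j$ together with $Ax_i$ and $A^\top u_j$. The smallest RYU ball over all their linear combinations is then the solution of a convex program, whose objective needs no new product with $A$ or $A^\top$.

### 4.4. Huber-type losses

For a polyhedron $C$, let $\nu_i$ denote the outer unit normals of its facets, taken parallel to the affine hull of $C$.

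**Theorem 4.7.**

*i) If $C$ is a polyhedron, the following are equivalent: (a) $h_C$ is benign; (b) $\langle\nu_i,\nu_j\rangle\le0$ for all $i\ne j$; (c) $\phi$ is convex.*

*ii) If $m\geq2$ and $C$ is a compact convex body with $C^3$ boundary, then $h_C$ is benign if and only if $C$ is a Euclidean ball.*

Condition (b) forbids obtuse dihedral angles. It is familiar from Coxeter's work on reflection groups [4] and from the theory of order-preserving projections [8].

It holds for the whole space (least squares), boxes (Huber), orthants (squared hinge) and the probability simplex (sparsemax [11]). It fails for the $\ell_1$ ball when $m\ge3$, so the smoothed $\ell_\infty$ loss has traps. The proof is in Appendix C.5.

### 4.5. A smaller ball with convex squared radius

For a feasible pair $(x,u)$, define

$$\hat r^2(x,u)\triangleq\frac1\alpha\Big(g(x)-D(u)+\min_{z}\Big\{f(z)+\langle u,z-Ax\rangle+\frac1{2\alpha}\|z-Ax\|^2\Big\}\Big).$$

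The minimum is attained at $\hat z=\operatorname{prox}_{\alpha f}(Ax-\alpha u)$, and we set $\hat c\triangleq-\nabla f(\hat z)$. The quantity $\alpha\hat r^2$ is a smoothed gap in the sense of [18], with the smoothing centered at $u$.

**Theorem 4.8 (Proximal ball).** *The ball with center $\hat c$ and radius $\hat r$ is safe. The function $\hat r^2$ is jointly convex, and*

$$\tfrac34\,r^2\ \le\ \hat r^2\ \le\ r^2-\|\hat c-c\|^2 .$$

*The constant $\frac34$ is attained.*

This ball thus has a strictly smaller radius than the RYU ball unless the two coincide. We do not claim an inclusion between them. Over any convex set of pairs, minimizing $\hat r^2$ is a convex problem, and its value is at most the best RYU value, even when the latter is NP-hard to compute. The proof is in Appendix D.

## 5. Conclusion

Whether local search on the RYU radius can be trapped is decided by one inequality on the loss. Separable and radial losses always satisfy it, and the most common regression and classification losses even give a convex squared radius. Losses that couple their coordinates can fail it, beyond a sharp condition number or as soon as a dihedral angle is obtuse. One proximal step restores convexity in all cases.

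We leave open the classification of the benign losses $h_C$ when $C$ is neither polyhedral nor smooth. We have not measured the effect of these results on running times.

## Appendix A. Convex and nonsmooth analysis

**Normalization.** Replacing $(f,g,u)$ by $(\alpha f,\alpha g,\alpha u)$ makes the Lipschitz constant equal to $1$ and multiplies $c,\hat c,r,\hat r$ and $\Gamma$ by $\alpha$. We therefore take $\alpha=1$ in all proofs, except in Appendix C.4.

**Generalized Hessians** [3, Section 2.6]. The set $\partial^2f(z)$ is nonempty, convex and compact, and it depends upper semicontinuously on $z$. Its elements are symmetric with spectrum in $[0,1]$, or in $[1/\kappa,1]$ if $f$ has condition number $\kappa$. The mean value theorem reads

$$\nabla f(z)-\nabla f(z')=\bar H(z-z'), \tag{A.1}$$

where $\bar H$ is a convex combination of generalized Hessians at points of $[z,z']$. In particular, every cluster point of $(\nabla f(z+t\xi)-\nabla f(z))/t$ as $t\downarrow0$ equals $H\xi$ for some $H\in\partial^2f(z)$.

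**Cocoercivity** [2, Theorem 18.15]. With $d=\nabla f(z)-\nabla f(z')$, we have $\langle d,z-z'\rangle\ge\|d\|^2$. Equivalently,

$$\langle d,\,2(z-z')-d\rangle\ge\|d\|^2. \tag{A.2}$$

**Sum rule.** By (H3), the origin is interior to $\operatorname{dom}P^*=A^\top\operatorname{dom}f^*+\operatorname{dom}g^*$. This is the qualification condition of [2, Theorem 16.47], so

$$\partial(-D)(u)=-\partial f^*(-u)+A\,\partial g^*(A^\top u). \tag{A.3}$$

**Kantorovich's inequality.** If $M$ is symmetric with spectrum in $[1,k]$ and $d\ne0$, the angle between $d$ and $Md$ is at most $\arcsin\frac{k-1}{k+1}$. Equality holds for $M=\operatorname{diag}(1,k)$ and $d=(\sqrt k,1)$.

## Appendix B. Proofs related to the criterion

For $\theta\in(0,1]$, let

$$R_\theta(x,u)\triangleq\mathrm{GAP}(x,u)-\tfrac\theta4\|u+\nabla f(Ax)\|^2 .$$

These functions are lower semicontinuous, and $R_\theta\ge R_1=r^2$. We rely on two lemmas, proved in Appendices B.2 and B.3.

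**Lemma B.1.** *Let $(x,u)$ be feasible, and put $z=Ax$, $p=\nabla f(z)$, $q=-u$ and $d=p-q$.*

*i) If $x$ is a local minimizer of $R_\theta(\cdot,u)$, there is $H\in\partial^2f(z)$ such that $w=p-\frac\theta2Hd$ satisfies $-A^\top w\in\partial g(x)$.*

*ii) If moreover $u$ is a local minimizer of $R_\theta(x,\cdot)$ and $(x,u)$ is not optimal, then $d\ne0$ and there is $z'$ with $\nabla f(z')=q$ and*

$$\Gamma_\theta\triangleq\langle(2I-\theta H)d,\ 2(z-z')-\theta d\rangle\le0 .$$

**Lemma B.2.** *Suppose that $\nabla f$ has derivative $H$ at $z$ and that $\Gamma(z,z',H)<0$ for some $z'$. Then there are $a\ne0$ and $\beta\in\mathbb R$ such that (H3) holds and $r$ has a trap for*

$$A=[\,a\ \ z\,],\qquad g(x_1,x_2)=\begin{cases}|x_1|+\beta x_1&\text{if }x_2=1,\\+\infty&\text{otherwise.}\end{cases}$$

### B.1. Proof of Theorem 4.1

The last assertion of the theorem is Lemma B.1 with $\theta=1$.

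*i) ⇒ ii).* In the notation of Lemma B.1, inequality (A.2) gives

$$\Gamma_\theta=\theta\,\Gamma+2(1-\theta)\langle d,2(z-z')-d\rangle+(1-\theta)\langle(2I-\theta H)d,d\rangle\ \ge\ \theta\,\Gamma+3(1-\theta)\|d\|^2 .$$

So if $f$ is benign and $\theta<1$, every local minimizer of $R_\theta$ is optimal.

By (3.1), (H3) and the strong convexity of $-D$, the set $S=\{r^2\le t\}$ is compact. Suppose that it is the disjoint union of two nonempty compact sets $S_1$ and $S_2$. The optimal pairs form a convex subset of $S$, so we may assume that they lie in $S_1$.

Let $U$ be a compact neighborhood of $S_2$ disjoint from $S_1$. By lower semicontinuity, there is $t'>t$ such that $R_\theta\ge r^2\ge t'$ on the boundary of $U$. For $\theta<1$ close to $1$, we have $R_\theta<t'$ at some point of $S_2$. The minimum of $R_\theta$ over $U$ is then attained in the interior. This is a local minimizer outside $S_1$, a contradiction.

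*ii) ⇒ iii).* A trap is an isolated point of its own sublevel set, and that set also contains an optimal pair.

*iii) ⇒ i).* By Lemma B.2, $\Gamma(z,z',\nabla^2f(z))\ge0$ wherever $\nabla f$ is differentiable. Since $\Gamma$ is continuous, and affine in $H$, the inequality extends to all $z$ and all $H\in\partial^2f(z)$. ∎

### B.2. Proof of Lemma B.1

i) Fix $x'\in\operatorname{dom}g$. Compare $x$ with $x+t(x'-x)$, use the convexity of $g$, divide by $t$, and let $t\downarrow0$ along a suitable sequence. This yields $H\in\partial^2f(z)$, possibly depending on $x'$, such that

$$g(x')-g(x)+\big\langle p-\tfrac\theta2Hd,\ A(x'-x)\big\rangle\ge0 .$$

The left side is convex and lower semicontinuous in $x'$. It is affine in $H$, which ranges over a compact convex set. By the minimax theorem, a single $H$ works for all $x'$.

ii) If $d=0$, then $u=-\nabla f(Ax)$ and, by i), $A^\top u\in\partial g(x)$. The pair would then be optimal, so $d\neq0$.

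Local minimality in $u$ gives $\frac\theta2d\in\partial(-D)(u)$. By (A.3), there are $z'$ and $x'$ with

$$\nabla f(z')=q,\qquad -A^\top q\in\partial g(x'),\qquad Ax'=z'+\tfrac\theta2d .$$

Since $w-q=(I-\frac\theta2H)d$, the monotonicity of $\partial g$ yields

$$0\le\langle w-q,\ Ax'-Ax\rangle=-\tfrac14\Gamma_\theta .\qquad∎$$

### B.3. Proof of Lemma B.2

*Choice of the dual point.* Let $p=\nabla f(z)$ and

$$\psi(q)\triangleq f(z)+f^*(q)-\langle z,q\rangle-\tfrac14\|q-p\|^2 . \tag{B.1}$$

This function is closed and $\frac12$-strongly convex, with minimum $\psi(p)=0$. Put $q_1=\nabla f(z')$ and $s=z'-z-\frac12(q_1-p)$. Then $s\in\partial\psi(q_1)$, and the hypothesis reads

$$\langle(2I-H)(q_1-p),\,s\rangle<0 .$$

In particular, $s\ne0$ and $q_1\ne p$.

The curve $t\mapsto\nabla\psi^*(ts)$ is continuous and joins $p$ at $t=0$ to $q_1$ at $t=1$. Let $t_0\in(0,1]$ be the first time it reaches $q_1$. Choose $t\in(0,t_0)$ so close to $t_0$ that $q=\nabla\psi^*(ts)$ still satisfies $\langle(2I-H)(q-p),s\rangle<0$. With $w=p+\frac12H(q-p)$, this means $\langle s,w-q\rangle>0$. The strong monotonicity of $\partial\psi$ also gives $(t_0-t)\langle s,q_1-q\rangle>0$.

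*Choice of the problem.* Take $a=\varepsilon s$, with $\varepsilon>0$ small enough that

$$0<\langle a,w-q\rangle<2,\qquad0<\langle a,q_1-q\rangle<2,$$

and let $\beta=-1-\langle a,q\rangle$. The Fenchel-Young inequality at $q_1$ gives

$$P(x_1,1)\ge\text{const}+|x_1|+x_1\big(\langle a,q_1-q\rangle-1\big),$$

so (H3) holds.

The pair $((x_1,1),-q')$ is feasible exactly when $q'\in\operatorname{dom}f^*$ and $0\le\langle a,q'-q\rangle\le2$. Its squared radius is then

$$\rho(x_1,q')=f(z+x_1a)+|x_1|+\beta x_1+f^*(q')-\langle z,q'\rangle-\tfrac14\|\nabla f(z+x_1a)-q'\|^2 .$$

*The point $(0,q)$ is a trap.* We have $\rho(0,q')=\psi(q')$. Since $ts\in\partial\psi(q)$ and $\langle s,q'-q\rangle\ge0$ for feasible $q'$,

$$\rho(0,q')\ge\psi(q)+\tfrac14\|q'-q\|^2 .$$

Moreover, as $(x_1,q')\to(0,q)$,

$$\rho(x_1,q')-\rho(0,q')=|x_1|+x_1\big(\langle a,w-q\rangle-1\big)+o(|x_1|),$$

which is positive for $x_1\ne0$ near this point. Hence $(0,q)$ is a strict local minimizer. Its value $\psi(q)$ is positive because $q\ne p$. ∎

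## Appendix C. Proofs for specific losses

### C.1. Proof of Proposition 4.3

If $f$ is separable, then $H$ is diagonal. Applying (A.2) in each coordinate gives

$$\Gamma=\sum_i(2-H_{ii})\,d_i\big(2(z_i-z_i')-d_i\big)\ge\|d\|^2 .$$

Now let $f(z)=\varphi(\|z\|)$ and $d\ne0$. The function $\varphi'$ is nondecreasing, $1$-Lipschitz and zero at $0$. If $z=0$, then $2(z-z')-d$ is a positive multiple of $d$, so $\Gamma>0$.

Otherwise, write $z=\|z\|e$ and $z'=\|z'\|e'$ with unit vectors $e,e'$, and let $\gamma=\langle e,e'\rangle$. We have $H=h_1ee^\top+h_2(I-ee^\top)$ with $h_1,h_2\in[0,1]$. Define the nonnegative numbers

$$a=\varphi'(\|z\|),\quad a'=\varphi'(\|z'\|),\quad b=2\|z\|-a,\quad b'=2\|z'\|-a'.$$

Then $d=ae-a'e'$ and $2(z-z')-d=be-b'e'$, so

$$\Gamma=(2-h_1)X+(2-h_2)Y,\qquad X=(a-a'\gamma)(b-b'\gamma),\qquad Y=a'b'(1-\gamma^2)\ge0 .$$

By (A.2), $X+Y>0$. This settles the case $X\ge0$.

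If $X<0$, then $Y>0$, and $\gamma$ lies strictly between $a/a'$ and $b/b'$. Thus $0<\gamma<1$ and one of these ratios is below $1$. This forces $\|z\|<\|z'\|$, so both ratios lie in $[0,1]$. Therefore $X\ge-a'b'\gamma(1-\gamma)$, and

$$\Gamma\ge2X+Y\ge a'b'(1-\gamma)^2>0 .\qquad∎$$

### C.2. Proof of Proposition 4.4

i) We reduce from PARTITION [10], which asks whether $\sum_ik_ix_i=0$ has a solution $x\in\{-1,1\}^n$ for given integers $k_i$. Take $g=0$, $u=(1,\dots,1,0)$ and

$$f(z)=\sum_{j=1}^{2n}\ell(1+z_j)+\ell(z_{2n+1}),\qquad Ax=\Big(x,\,-x,\,2\sum_ik_ix_i\Big).$$

Then (H3) holds and $A^\top u=0$. Using $\ell^*(q)=\frac12q^2+|q|$ and writing $y_i=(|x_i|-2)_+$, we get

$$r^2(x,u)=\tfrac{17}4n+\sum_i\Big[\tfrac14(|x_i|-1)^2+\tfrac14y_i^2+\tfrac12y_i\Big]+\tfrac12\,\ell\Big(2\sum_ik_ix_i\Big).$$

This is at most $\frac{17}4n$ exactly when $x$ solves the PARTITION instance.

ii) Take $z,p,q,H,w$ from Lemma B.1 i) with $\theta=1$, and $\psi$ from (B.1). For every $q'$,

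$$r^2(x,-q')=\big[g(x)+g^*(-A^\top q')+\langle q',z\rangle\big]+\psi(q').$$

The bracket is nonnegative and vanishes at $q'=w$. The function $\psi$ is a sum of nonnegative convex functions $\psi_i$ of one variable, with $\psi_i(p_i)=0$. Since $w_i=p_i+\frac12H_{ii}(q_i-p_i)$, convexity gives $\psi_i(w_i)\le\frac12\psi_i(q_i)$. Hence $u'=-w$ works. ∎

### C.3. Proof of Theorem 4.5

By (A.1), $\Gamma=\langle M_1d,M_2d\rangle$ with $M_1=2I-H$ and $M_2=2\bar H^{-1}-I$. Their spectra lie in $[1,2-1/\kappa]$ and $[1,2\kappa-1]$. By Kantorovich's inequality, the angle between $M_1d$ and $M_2d$ is at most

$$\Theta(\kappa)=\arcsin\frac{\kappa-1}{3\kappa-1}+\arcsin\frac{\kappa-1}\kappa .$$

This function is increasing on $[1,\infty)$. It equals $\pi/2$ when the squares of the two sines sum to $1$, that is, when

$$\kappa^2(\kappa-1)^2=(2\kappa-1)(3\kappa-1)^2 .$$

This is the equation defining $\kappa^\star$, and the first assertion follows.

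Let now $\kappa>\kappa^\star$. In $\mathbb R^2$, choose $M_1$ and $M_2$ that turn a vector $d$ by their maximal angles in opposite directions. Then $\langle M_1d,M_2d\rangle<0$. After a small perturbation, the corresponding $H$ and $\bar H$ have spectra in the open interval $(1/\kappa,1)$. Scale $d$ so that $e=\bar H^{-1}d$ has norm $1$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Set $f(0)=0$ and

$$f(z)=\tfrac12\langle z,\bar Hz\rangle+\tfrac12\,\chi(\varepsilon\log\|z\|)\,\langle z,(H-\bar H)z\rangle .$$

This function is $C^\infty$. Its Hessian is $(1-\chi)\bar H+\chi H+O(\varepsilon)$ uniformly in $z$, so its spectrum lies in $[1/\kappa,1]$ for small $\varepsilon>0$. Moreover, $\nabla^2f(0)=H$ and $\nabla f(0)-\nabla f(-e)=d$. Thus $\Gamma(0,-e,H)<0$.

Apply Lemma B.2 with $z=0$. The second column of $A$ vanishes and can be removed. Finally, pick $b$ with $\langle b,a\rangle=\beta$, and replace $f$ by $f+\langle b,\cdot\rangle$, $g$ by $|\cdot|$ and $u$ by $u-b$. This changes neither the Hessian of $f$ nor the radius. ∎

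### C.4. Proof of Theorem 4.6

The function $\phi$ is affine in $\alpha$ and convex at $\alpha=0$, so it suffices to treat the largest $\alpha$. The binary case is the restriction of the case $K=2$ to $z=(t,0)$ and $q=(s,1-s)$. We must therefore show that

$$\phi(z,q)=\log\sum_ie^{z_i}+\sum_iq_i\log q_i-\tfrac12\|p-q\|^2,\qquad p_i=\frac{e^{z_i}}{\sum_je^{z_j}},$$

is convex for $q$ in the probability simplex. By continuity, we may assume that all $q_i$ are positive.

*Step 1: the second derivative.* Differentiate along a direction $(\xi,\zeta)$ with $\sum_i\zeta_i=0$. Put

$$\eta_i=p_i(\xi_i-\langle p,\xi\rangle),\qquad V=\sum_i\frac{\eta_i^2}{p_i},\qquad U=\sum_i\frac{\zeta_i^2}{q_i},\qquad\sigma=\langle p,p-q\rangle .$$

Then $\sum_i\eta_i=0$, $\dot p_i=\eta_i$ and $\ddot p_i=\eta_i^2/p_i-p_iV$. Hence

$$\begin{aligned}\ddot\phi&=V+U-\|\eta-\zeta\|^2-\langle p-q,\ddot p\rangle\\&=(1+\sigma)V+\sum_i\frac{q_i\eta_i^2}{p_i}-2\|\eta\|^2+\Big[U-\|\zeta\|^2+2\langle\eta,\zeta\rangle\Big].\end{aligned}$$

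*Step 2: elimination of $\zeta$.* Let $M=\operatorname{diag}(q)-qq^\top$. Diagonal dominance gives $M\preceq2\operatorname{diag}(q_i(1-q_i))\preceq\frac12I$.

Since $\sum_i\zeta_i=0$, the Cauchy-Schwarz inequality gives $\langle v,\zeta\rangle^2\le U\langle v,Mv\rangle$ for all $v$. Taking $v=\zeta$ yields $\|\zeta\|^2\le U/2$. Taking $v=\eta$ yields $2|\langle\eta,\zeta\rangle|\le U/2+2\langle\eta,M\eta\rangle$. The bracket is thus at least $-4\sum_iq_i(1-q_i)\eta_i^2$, and

$$\ddot\phi\ge\sum_i\omega_i\frac{\eta_i^2}{p_i},\qquad\omega_i\triangleq1+\sigma+q_i-p_i\big(2+4q_i(1-q_i)\big). \tag{C.1}$$

*Step 3: a negative weight is compensated by the others.* We have $\sigma\ge-\frac14\|q\|^2\ge-\frac14$. So $p_i\le\frac13$ implies $3\omega_i\ge\frac14-q_i+4q_i^2>0$.

If all $\omega_i$ are nonnegative, we are done. Otherwise, say $\omega_1<0$, so that $p_1>\frac13$. We claim that for every $j\neq1$,

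$$E\triangleq(1-p_1)\,\omega_1+p_1\,\omega_j\ge0 . \tag{C.2}$$

Put $a=2p_1-1>-\frac13$, $b=2q_1-1$, $b'=2q_j-1$ and $\tau=1-p_1-p_j\in[0,\frac{1-a}2]$. We have

$$\sigma\ge p_1(p_1-q_1)+p_j(p_j-q_j)-\tau(1-q_1-q_j).$$

Substituting this bound and expanding gives

$$E\ge2a^2+\tau+\tfrac52a\tau+\tau^2+\tfrac b2(\tau-a)+\tfrac{b'}2(a+2\tau)+\tfrac{1-a^2}4(b^2+b'^2)-\tfrac{1+a}2\tau b'^2 .$$

Since $b^2,b'^2\le1$, the last two terms sum to at least $\frac14(b^2+b'^2)-\frac12a^2-\frac{1+a}2\tau$. Minimizing the resulting expression over $b,b'\in\mathbb R$ gives

$$E\ge\tfrac32a^2+\tfrac12\tau+2a\tau+\tau^2-\tfrac14(\tau-a)^2-\tfrac14(a+2\tau)^2=a^2+\tfrac32a\tau+\tfrac12\tau-\tfrac14\tau^2 .$$

The right side is concave in $\tau$. It equals $a^2$ at $\tau=0$, and $(3a+1)(a+3)/16>0$ at $\tau=\frac{1-a}2$. This proves (C.2).

*Step 4: conclusion.* By (C.2), the Cauchy-Schwarz inequality and $\sum_{j\ne1}\eta_j=-\eta_1$,

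$$\sum_{j\ne1}\omega_j\frac{\eta_j^2}{p_j}\ \ge\ \frac{|\omega_1|}{p_1}(1-p_1)\sum_{j\ne1}\frac{\eta_j^2}{p_j}\ \ge\ |\omega_1|\frac{\eta_1^2}{p_1}.$$

With (C.1), this gives $\ddot\phi\ge0$. ∎

### C.5. Proof of Theorem 4.7

*A necessary condition.* Suppose that $h_C$ is benign. Let $p=\Pi_C(z)$ and $H\in\partial^2h_C(z)$, and let $\nu'$ be an outer normal to $C$ at a point $q$. Taking $z'=q+t\nu'$ and $t\to\infty$ in $\Gamma\ge0$ gives $\langle(2I-H)(p-q),\nu'\rangle\le0$. If $H$ acts on $p-q$ as $I-\nu\nu^\top$, this reads

$$\langle p-q,\nu'\rangle+\langle p-q,\nu\rangle\langle\nu,\nu'\rangle\le0 . \tag{C.3}$$

**Item i).** Write $C=\{p\in\operatorname{aff}C:\langle\nu_i,p\rangle\le b_i\text{ for all }i\}$, with facets $F_i$. The implication (c) ⇒ (a) follows from (3.2) and Theorem 4.1.

*(a) ⇒ (b).* Let $p$ be in the relative interior of $F_i$. Near $z=p+\nu_i$, the map $\Pi_C$ is the projection onto $\operatorname{aff}F_i$. So (C.3) holds with $\nu=\nu_i$, and by continuity it holds for all $p\in F_i$.

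If $F_i$ meets $F_j$, take $p\in F_i\cap F_j$, $q\in F_j\setminus F_i$ and $\nu'=\nu_j$. Then $\langle p-q,\nu_j\rangle=0$ and $\langle p-q,\nu_i\rangle>0$, so $\langle\nu_i,\nu_j\rangle\le0$.

If $F_i$ and $F_j$ are disjoint, let $p$ maximize $\langle\nu_j,\cdot\rangle$ over $F_i$. The optimality conditions give $\nu_j=\mu\nu_i+\sum_k\lambda_k\nu_k$ with $\lambda_k\ge0$, where $k$ ranges over the other facets containing $p$. If $\mu\ge0$, then $p$ would maximize $\langle\nu_j,\cdot\rangle$ over $C$ and thus lie in $F_j$. Hence $\mu<0$, and the previous case gives $\langle\nu_i,\nu_j\rangle\le\mu<0$.

*(b) ⇒ (c).* With $p=\Pi_C(z)$, we have

$$\phi(z,q)=\langle p,z-p\rangle+\tfrac14\|p+q\|^2\qquad\text{on }\mathbb R^m\times C.$$

It suffices to find a subgradient at each point $(z,q)$ of this convex set.

Let $J$ index the facets containing $p$. Let $\pi$ be the projection of $q$ onto $\{v\in\operatorname{aff}C:\langle\nu_i,v\rangle=b_i\text{ for }i\in J\}$. Then $\pi-q=v^+-v^-$, where $v^\pm$ are nonnegative combinations of disjoint subfamilies of $(\nu_i)_{i\in J}$. Since $\langle\nu_i,\pi-q\rangle\ge0$ for $i\in J$, condition (b) gives

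$$0\le\langle v^-,v^+-v^-\rangle\le-\|v^-\|^2 .$$

So $\pi-q=v^+$. Using (b) for the facets outside $J$, we get $\pi\in C$. We also get $\langle q-\pi,p'-p\rangle\ge0$ for all $p'\in C$.

Put $w=\frac12(p+\pi)\in C$. Let $(z',q')\in\mathbb R^m\times C$ and $p'=\Pi_C(z')$. The convexity of the squared norm gives

$$\begin{aligned}&\phi(z',q')-\phi(z,q)-\langle w,z'-z\rangle-\tfrac12\langle p+q,q'-q\rangle\\&\qquad\ge\langle p'-w,z'-p'\rangle+\langle w-p,z-p\rangle+\tfrac12\langle q-\pi,p'-p\rangle .\end{aligned}$$

The first term is nonnegative because $w\in C$. The second vanishes because $w-p$ is orthogonal to the normal cone of $C$ at $p$. The third is nonnegative by the above. This proves (c).

**Item ii).** If $C$ is a ball, then $h_C$ is radial up to a translation and an affine term, and Proposition 4.3 applies.

Conversely, suppose that $h_C$ is benign. Let $p$ be a boundary point with outer unit normal $\nu$ and shape operator $W\succeq0$. For $t>0$, the derivative of $\Pi_C$ at $p+t\nu$ is $(I+tW)^{-1}(I-\nu\nu^\top)$. Letting $t\downarrow0$ gives (C.3).

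Choose orthonormal coordinates in which $p=0$ and $\nu=(0,-1)$. The boundary is locally the graph of a $C^3$ function $\varphi$ with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. With $q=(\xi,\varphi(\xi))$ and $\nu'=(\nabla\varphi(\xi),-1)$, inequality (C.3) becomes

$$0\le\langle\xi,\nabla\varphi(\xi)\rangle-2\varphi(\xi)=\tfrac16D^3\varphi(0)[\xi,\xi,\xi]+o(\|\xi\|^3).$$

The cubic term is odd, so $D^3\varphi(0)=0$. The mean curvature is proportional to $\Delta\varphi(\xi)+O(\|\xi\|^2)$, so its derivative vanishes at $p$. Since $p$ is arbitrary, the mean curvature is constant. By Alexandrov's theorem [1], a compact connected embedded hypersurface of constant mean curvature is a sphere. ∎

## Appendix D. Proof of Theorem 4.8

Fix a feasible pair and let $v=-\nabla f(Ax)$. Define

$$L(u')=g(x)-f^*(-u')-\langle u',Ax\rangle-D(u),\qquad\Psi(u')=L(u')-\tfrac12\|u'-u\|^2 .$$

The function $L$ is $1$-strongly concave, with maximum $L(v)=\mathrm{GAP}(x,u)$. The Fenchel-Young inequality for $g$ gives $L(u')\ge D(u')-D(u)$.

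The function $\Psi$ is $2$-strongly concave. The optimality condition for $\hat z$ is $\hat z-Ax=\hat c-u$, and $\hat z\in\partial f^*(-\hat c)$. Hence $\hat c$ maximizes $\Psi$. Substituting $-f^*(-\hat c)=f(\hat z)+\langle\hat c,\hat z\rangle$ shows that $\Psi(\hat c)=\hat r^2$.

*Safeness.* The strong concavity of $D$ gives

$$\Psi(u^\star)\ge D(u^\star)-D(u)-\tfrac12\|u^\star-u\|^2\ge0 .$$

Therefore $\|u^\star-\hat c\|^2\le\Psi(\hat c)-\Psi(u^\star)\le\hat r^2$.

*Convexity.* For fixed $u'$, the quantity $\Psi(u')$ is convex in $(x,u)$, because $-D$ is $1$-strongly convex. So is its supremum $\hat r^2$.

*Upper bound.* We have $L(u')\le\mathrm{GAP}(x,u)-\frac12\|u'-v\|^2$. The parallelogram identity then gives $\Psi(u')\le r^2-\|u'-c\|^2$. Take $u'=\hat c$.

*Lower bound.* Take $u'=\frac34v+\frac14u$. Since $L(u)\ge0$, strong concavity gives

$$\hat r^2\ge\Psi(u')\ge\tfrac34\,\mathrm{GAP}(x,u)+\Big(\tfrac3{32}-\tfrac9{32}\Big)\|u-v\|^2=\tfrac34\,r^2 .$$

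Equality holds for $f=h_{[-1,1]}$, $A=1$, $g=0$ and $(x,u)=(\frac32,0)$, where $r^2=\frac34$ and $\hat r^2=\frac9{16}$. ∎
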